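# A Short Proof of Deadline Optimality in Fair Restless Multi-Armed Bandits, and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Restless Multi-Armed Bandits (RMAB) are used to schedule scarce interventions, and fairness constraints keep such schedules from neglecting anyone. Li and Varakantham (2022) follow the Whittle index and serve a neglected arm only at its deadline. Their main theorem asserts that this is optimal under two conditions on the transition probabilities. Their proof analyzes a single arm through six lemmas that bound the value function. We prove the single-arm statement from one short lemma, and replace both conditions by a weaker sign condition. We also show that the theorem is false if it is read as optimality for the full multi-arm problem, so no proof of that reading exists.

## 1 Introduction

A health worker who can call only a few patients each day faces an RMAB problem. The usual tool is the index policy of Whittle (1988), which may leave some patients without any calls. Li and Varakantham (2022) therefore require each arm to be activated $\eta$ times in every $L$ steps. Their algorithm, Fair Whittle Thresholding (FaWT), overrides the index only when an arm can wait no longer. Their Theorem 1 gives conditions for its optimality over an infinite horizon.

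The argument for that theorem has two parts. The first asserts that it is enough to examine the arm whose deadline is approaching. The second, which contains the technical work, argues that the benefit of activating this arm grows while it waits. We give a short proof of the second part and a counterexample to the first.

The closest earlier analysis is by Mate et al. (2020), who introduce this arm model. They compare derivatives of the active and passive values to obtain threshold policies under parameter restrictions. Krishna et al. (2026) and Meshram et al. (2026) treat more states, using Lipschitz bounds that again give sufficient conditions. Liu and Zhao (2010) obtain threshold policies when transitions do not depend on the action. Niño-Mora and Pellitero García (2026) and Avrachenkov et al. (2026) do so when activation resets the arm. For several arms, Ghosh et al. (2022) show that the Whittle policy can perform poorly despite indexability, and Herlihy et al. (2023) explain why time-window fairness couples the arms. We know of no other proof or refutation of the theorem itself.

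Our proof subtracts from the value function the linear term earned by an arm that is never activated. This is an instance of potential-based reward shaping (Ng et al., 1999). We then bound the remainder by the slope of its own active branch. Only the sign of that slope is needed, so we use no derivatives, convexity or explicit bounds on the value function.

**Contributions:**

- We prove the single-arm statement for every subsidy and discount factor, under a hypothesis implied by each of the original conditions (Theorem 1).
- We extend it to recurring deadlines for a neglected arm with $\eta=1$ (Theorem 2).
- We disprove multi-arm optimality for every $\eta$ and every discount factor (Theorem 3).

## 2 Problem Description

Each of $N$ independent arms has a hidden state in $\{0,1\}$, which is also its reward. At each time $t=0,1,\dots$, the planner activates $k$ arms and observes only their states. An arm moves from state $s$ to state $1$ with probability $P^a_{s,1}$ if active and $P^p_{s,1}$ if passive. Let $\omega^i_t$ be the belief that arm $i$ is in state $1$, and let $a^i_t\in\{0,1\}$ be its action. For $\beta\in(0,1)$, the problem is

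$$
\max_\pi\ \mathbb E_\pi\sum_{t\ge0}\beta^t\sum_i\omega^i_t
\quad\text{subject to}\quad
\sum_i a^i_t=k\ \ \forall t,\qquad \sum_{t=u}^{u+L-1}a^i_t\ge\eta\ \ \forall i,u. \tag{1}
$$

Using windows of $L+1$ steps, as the displayed program of Li and Varakantham does, only renames $L$.

For a single arm, write

$$\delta_p=P^p_{1,1}-P^p_{0,1},\qquad \delta_a=P^a_{1,1}-P^a_{0,1}.$$

We assume $0\le\delta_p,\delta_a<1$. The original proof also works in this positively correlated setting.

Activation sends a belief $\omega$ to $P^a_{1,1}$ with probability $\omega$, and otherwise to $P^a_{0,1}$. A passive step sends it to $\tau\omega=P^p_{0,1}+\delta_p\omega$. The fixed point of $\tau$ is $\omega^*=P^p_{0,1}/(1-\delta_p)$, and

$$\tau^{t+1}\omega-\tau^t\omega=\delta_p^{\,t}(1-\delta_p)(\omega^*-\omega). \tag{2}$$

## 3 Background: Whittle Index

Consider one arm that receives a subsidy $\lambda\in\mathbb R$ for each passive step. Its value function $V$ is the unique bounded solution of $V(\omega)=\max\{V(\omega,0),V(\omega,1)\}$, where

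$$
\begin{aligned}
V(\omega,0)&=\lambda+\omega+\beta V(\tau\omega),\\
V(\omega,1)&=\omega+\beta\big[\omega V(P^a_{1,1})+(1-\omega)V(P^a_{0,1})\big].
\end{aligned}\tag{3}
$$

The *intervention effect* is

$$D(\omega)=V(\omega,1)-V(\omega,0).$$

In the absence of constraints, it is optimal to activate exactly when $D>0$. The Whittle index of $\omega$ is the infimum of the subsidies for which $D(\omega)\le0$.

## 4 Fairness in RMAB

Call an arm *due* if leaving it passive now would make a violation of its own fairness constraint unavoidable. FaWT activates the due arms and spends the remaining budget on the other arms of highest index. We state our results here and give complete proofs in the appendix.

### 4.1 Infinite Horizon, One Arm

Theorem 1 of Li and Varakantham has two cases, with the following hypotheses:

$$\omega\le\omega^*\quad\text{and}\quad \delta_p\Big(1+\frac{\beta\min\{\delta_p,\delta_a\}}{1-\beta}\Big)(1-\beta\delta_a)\le\delta_a; \tag{C1}$$

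$$\omega\ge\omega^*\quad\text{and}\quad \delta_p(1-\beta)\min\{1,\,1+\beta\delta_p-\beta\delta_a\}\ge\delta_a(1-\beta\delta_a). \tag{C2}$$

**Theorem 1.** *Suppose an arm at belief $\omega$ satisfies (C1) or (C2), or more generally*

$$(\delta_a-\delta_p)(\omega^*-\omega)\ge0. \tag{4}$$

*Then the following hold for every subsidy $\lambda$.*

1. *The intervention effect $D(\tau^t\omega)$ is non-decreasing in the waiting time $t$.*
2. *Suppose the arm must be activated at some time in $\{0,\dots,d\}$. Then it is optimal to activate exactly when $D>0$, except that an arm still waiting at time $d$ is activated then.*

*Condition (4) is also necessary for part 1.*

Part 1 is the optimality criterion that the original proof sets out to verify. It does not depend on $\eta$ or $L$. Part 2 turns that criterion into a comparison of policies.

*Proof Sketch.* (1) A single lemma shows that every difference quotient of $D$ has the sign of $\delta_a-\delta_p$. (2) Each of (C1) and (C2) implies (4), which says that the belief drifts in a direction in which $D$ does not decrease. (3) Postponing a forced activation therefore makes its loss no larger and discounts it further. See Appendix A. $\square$

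The constraint in (1) sets a new deadline after each activation. For an arm that the index neglects, waiting remains optimal when $\eta=1$.

**Theorem 2.** *Let $\eta=1$. Suppose that either $\delta_a\le\delta_p$ and $I=[\omega^*,1]$, or $\delta_a\ge\delta_p$ and $I=[0,\omega^*]$. Let $\omega$ be the initial belief. Assume that each $x\in\{\omega,P^a_{0,1},P^a_{1,1}\}$ lies in $I$ and satisfies $D(\tau^nx)\le0$ for $0\le n\le L-2$. Then activating only at times $L-1,2L-1,\dots$ maximizes the arm's subsidized reward among all fair policies.*

*Proof Sketch.* The total loss from all future forced activations inherits the monotonicity of $-D$, so the same comparison applies between consecutive activations. See Appendix B.1, which also shows that the analogue for $\eta=2$ fails. $\square$

### 4.2 Infinite Horizon, Several Arms

A fixed subsidy charges the same price for every activation. In (1), the price depends on which arm is displaced, and waiting may displace a better one.

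**Theorem 3.** *For every $\beta\in(0,1)$, $\eta\ge1$ and $L\ge2\eta+1$, there is an indexable instance of (1) with $N=4$ and $k=2$ such that:*

1. *every arm satisfies (C1) or (C2) at every belief;*
2. *FaWT is feasible and encounters no ties;*
3. *FaWT is strictly suboptimal.*

*Proof Sketch.* Two weak arms become due together and displace both strong arms. Serving one of them earlier displaces the second-best arm in place of the best. See Appendix B.2. $\square$

## 5 Conclusion

Whether the intervention effect grows during a wait is decided by the sign of $(\delta_a-\delta_p)(\omega^*-\omega)$. This gives a short proof of the single-arm content of Li and Varakantham's main theorem, under weaker hypotheses. The conclusion does not carry over to problem (1). We have not addressed their finite-horizon or learning results.

## References

- K. Avrachenkov, A. Piunovskiy and Y. Zhang. Threshold structure of optimal policies in restart POMDPs. arXiv:2608.10936, 2026.
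- A. Ghosh, D. Nagaraj, M. Jain and M. Tambe. Indexability is not enough for Whittle: improved, near-optimal algorithms for restless bandits. arXiv:2211.00112, 2022.
- C. Herlihy, A. Prins, A. Srinivasan and J. P. Dickerson. Planning to fairly allocate: probabilistic fairness in the restless bandit setting. *KDD*, 2023.
- A. Krishna, R. Meshram and K. R. Kaza. Optimal threshold type policies for partially observable restless bandits. arXiv:2609.13886, 2026.
- D. Li and P. Varakantham. Efficient resource allocation with fairness constraints in restless multi-armed bandits. *UAI*, PMLR 180:1158–1167, 2022. arXiv:2206.03883.
- K. Liu and Q. Zhao. Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access. *IEEE Transactions on Information Theory*, 56(11), 2010.
- A. Mate, J. A. Killian, H. Xu, A. Perrault and M. Tambe. Collapsing bandits and their application to public health interventions. *NeurIPS*, 2020.
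- R. Meshram, A. Krishna and K. R. Kaza. Whittle index policy for three state collapsing bandits. arXiv:2610.36733, 2026.
- A. Y. Ng, D. Harada and S. Russell. Policy invariance under reward transformations: theory and application to reward shaping. *ICML*, 1999.
- J. Niño-Mora and Á. Pellitero García. A belief-state restless bandit model for treatment adherence: Whittle indexability via partial conservation laws. arXiv:2601.06976, 2026.
- P. Whittle. Restless bandits: activity allocation in a changing world. *Journal of Applied Probability*, 25(A):287–298, 1988.

## Appendix A: Proof of Theorem 1

### A.1 Sign Lemma

**Lemma 1.** *For all beliefs $x\ne y$, the quotient $\frac{D(x)-D(y)}{x-y}$ has the same sign (positive, zero or negative) as $\delta_a-\delta_p$.*

*Proof.* Let $c=1/(1-\beta\delta_p)>0$ and $U(\omega)=V(\omega)-c\omega$. Since $c=1+\beta c\delta_p$, equation (3) becomes

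$$
\begin{aligned}
V(\omega,0)-c\omega&=\lambda+\beta cP^p_{0,1}+\beta U(\tau\omega),\\
V(\omega,1)-c\omega&=\beta V(P^a_{0,1})+\sigma\omega,
\end{aligned}\tag{5}
$$

where $\sigma=\beta c(\delta_a-\delta_p)+\beta\big[U(P^a_{1,1})-U(P^a_{0,1})\big]$. The function $U$ is the maximum of the two expressions in (5), so

$$|U(x)-U(y)|\le\max\big\{|\sigma|\,|x-y|,\ \beta\,|U(\tau x)-U(\tau y)|\big\}.$$

As $\tau$ does not increase distances, iteration replaces the second entry by $\beta^n|U(\tau^nx)-U(\tau^ny)|$. This tends to $0$ because $U$ is bounded. Hence $U$ is $|\sigma|$-Lipschitz.

It follows that both

$$\frac{D(x)-D(y)}{x-y}=\sigma-\beta\,\frac{U(\tau x)-U(\tau y)}{x-y}$$

and

$$\beta c(\delta_a-\delta_p)=\sigma-\beta\big[U(P^a_{1,1})-U(P^a_{0,1})\big]$$

lie within $\beta|\sigma|$ of $\sigma$. Since $\beta<1$, both have the sign of $\sigma$. $\square$

### A.2 Optimality of Waiting

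**The conditions imply (4).** If $\delta_p>\delta_a$, the left side of the second inequality in (C1) equals

$$\delta_p\Big(1+\frac{\beta^2\delta_a(1-\delta_a)}{1-\beta}\Big)\ge\delta_p>\delta_a.$$

So (C1) forces $\delta_a\ge\delta_p$. Condition (C2) gives $\delta_p(1-\beta)\ge\delta_a(1-\beta\delta_a)\ge\delta_a(1-\beta)$, so it forces $\delta_a\le\delta_p$. In both cases (4) holds.

**Part 1.** By Lemma 1 and (2), the increment $D(\tau^{t+1}\omega)-D(\tau^t\omega)$ has the sign of $\delta_p^{\,t}(\delta_a-\delta_p)(\omega^*-\omega)$. Thus (4) is sufficient, and $t=0$ shows that it is necessary.

**Part 2.** If $D(\tau^t\omega)>0$ for some $t\le d$, the stated rule is the unconstrained optimal policy, and it meets the deadline.

Otherwise the passive action attains $V$ at each of $\omega,\dots,\tau^d\omega$. Nothing is observed before the first activation, so a policy simply chooses its time $n\le d$, possibly at random. The best reward with a given $n$ is $V(\omega)+\beta^nD(\tau^n\omega)$. By part 1 and $D(\tau^d\omega)\le0$,

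$$\beta^nD(\tau^n\omega)\le\beta^nD(\tau^d\omega)\le\beta^dD(\tau^d\omega).$$

So $n=d$, followed by the unconstrained optimal policy, is best. This completes the proof of Theorem 1. $\square$

### A.3 Relation to Earlier Proofs

Lemma 1 takes the place of Lemmas 2–7 in the arXiv version of Li and Varakantham (2022). It also closes a gap in their first case, which uses $1/(1-\beta\delta_a)$ as a lower bound on the slope of $V$. For large $\lambda$ the arm is always passive and the slope is $1/(1-\beta\delta_p)$, which is smaller when $\delta_p<\delta_a$.

The proof of Lemma 1 uses only $|\delta_p|,|\delta_a|\le1$. Hence, under discounting, every arm has an optimal policy with a single belief threshold. The two-threshold policies in Conjecture 1 of Mate et al. (2020) are therefore never needed.

## Appendix B: Other Proofs

### B.1 Proof of Theorem 2

Telescoping the Bellman equation shows that the subsidized reward of any policy falls short of $V(\omega)$ by

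$$\mathbb E\sum_{t\ge0}\beta^t\big[V(\omega_t)-V(\omega_t,a_t)\big].$$

At an active step the bracket equals $r(\omega_t)$, where $r=\max\{0,-D\}$. At a passive step it is non-negative, and by hypothesis it is zero under the proposed policy. It is therefore enough to show that this policy minimizes $\mathbb E\sum_j\beta^{t_j}r(x_j)$. Here $t_1<t_2<\cdots$ are the activation times and $x_j=\omega_{t_j}$.

Let $F$ be the bounded solution of the contraction equation

$$F(x)=r(x)+\beta^L\big[xF(\tau^{L-1}P^a_{1,1})+(1-x)F(\tau^{L-1}P^a_{0,1})\big].$$

By Lemma 1, $r$ is non-decreasing in the first case of the theorem and non-increasing in the second. We have $\tau^{L-1}P^a_{1,1}\ge\tau^{L-1}P^a_{0,1}$, so iterating the contraction from $0$ shows that $F$ is non-negative and monotone in the same direction as $r$. By (2), $F(\tau^nx)$ is then non-increasing in $n$ for $x\in I$. Hence

$$\beta^nF(\tau^nx)\ge\beta^{L-1}F(\tau^{L-1}x)\qquad(x\in I,\ 0\le n\le L-1). \tag{6}$$

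Under a fair policy, $x_{j+1}=\tau^nP^a_{s,1}$ with $n=t_{j+1}-t_j-1\le L-1$. The observed state $s$ equals $1$ with conditional probability $x_j$. So (6) gives

$$\mathbb E\big[\beta^{t_{j+1}}F(x_{j+1})\big]\ge\mathbb E\big[\beta^{t_j}(F(x_j)-r(x_j))\big].$$

Sum over $j$, using that $F$ is bounded, and apply (6) once more with $n=t_1\le L-1$:

$$\mathbb E\sum_j\beta^{t_j}r(x_j)\ge\mathbb E\big[\beta^{t_1}F(x_1)\big]\ge\beta^{L-1}F(\tau^{L-1}\omega).$$

The proposed policy attains equality throughout. $\square$

**Failure for $\eta=2$.** Take $L=4$, $\lambda=2$, $P^p_{0,1}=0$, $P^p_{1,1}=\frac12$ and $P^a_{0,1}=P^a_{1,1}=1$. Condition (C2) holds at every belief. With $c=1/(1-\beta/2)<2$, the function $V(\omega)=2/(1-\beta)+c\omega$ solves the Bellman equation, and $D(\omega)=\beta c(1-\omega/2)-2<0$.

Activating only when due uses the last two steps of each block of four. After the first block, the beliefs in a block are $1,\frac12,\frac14,1$, with sum $\frac{11}4$. Activating every second step is also fair and collects the same subsidy per block, but its beliefs sum to $3$. As $\beta\to1$, the discounted reward multiplied by $1-\beta$ tends to the average reward. The alternating policy is therefore strictly better for $\beta$ near $1$.

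### B.2 Proof of Theorem 3

Start every arm at belief $0.1$. For both states $s$, give arm $i$ the probabilities $P^p_{s,1}=0.1$ and $P^a_{s,1}=0.1+g_i$, where

$$(g_1,g_2,g_3,g_4)=(0.6,\ 0.2+0.2\beta,\ 0.2,\ 0.1).$$

Then $\delta_p=\delta_a=0$, so (C1) holds at every $\omega\le\omega^*$ and (C2) at every $\omega\ge\omega^*$. By (3), $V(\omega)-\omega$ is constant and $D=\beta g_i-\lambda$. Each arm is therefore indexable, with constant index $\beta g_i$. These indices strictly decrease in $i$.

Consider two schedules of period $L$, with the following active sets.

| Position in the period | $1,\dots,L-\eta-1$ | $L-\eta$ | $L-\eta+1$ | last $\eta-1$ positions |
|---|---|---|---|---|
| Schedule $S$ | $\{1,2\}$ | $\{1,2\}$ | $\{3,4\}$ | $\{3,4\}$ |
| Schedule $S'$ | $\{1,2\}$ | $\{1,3\}$ | $\{1,4\}$ | $\{3,4\}$ |

Since $L\ge2\eta+1$, both activate every arm at least $\eta$ times per period, and hence in every window of $L$ steps. Both are feasible.

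FaWT plays $S$, by induction on time. An arm that $S$ leaves passive is not due, because $S$ is a fair continuation. So the index selects arms 1 and 2 in the first $L-\eta$ positions. Arms 3 and 4 are then due in each of the last $\eta$ positions, because the period is itself a window.

Activating arm $i$ at time $t$ raises its expected reward at time $t+1$ by $g_i$ and changes no other expected reward. Thus the reward of $S'$ exceeds that of $S$ by

$$\frac{\beta^{L-\eta}\big[(g_3-g_2)+\beta(g_1-g_3)\big]}{1-\beta^L}=\frac{\beta^{L-\eta+1}}{5(1-\beta^L)}>0.\qquad\square$$

**Strict hypotheses do not help.** Change each $P^p_{1,1}$ to $0.1+\varepsilon$ and start every arm at belief $1$. For small $\varepsilon>0$, both inequalities in (C2) hold strictly at every reachable belief. In the proof of Lemma 1 we now have $c\to1$ and $\sigma=-\beta c\varepsilon\to0$ as $\varepsilon\to0$. Since $U$ is $|\sigma|$-Lipschitz,

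$$D(\omega)+\lambda=\beta\big[V(0.1+g_i)-V(\tau\omega)\big]\longrightarrow\beta g_i$$

uniformly in $\omega$ and $\lambda$. For small $\varepsilon$ the indices keep their order, so FaWT still plays $S$. The rewards of $S$ and $S'$ are continuous in $\varepsilon$, and at $\varepsilon=0$ their difference does not depend on the initial beliefs. Hence $S'$ remains strictly better.
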